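# The complexity of rare event simulation for Gaussian queueing networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that the total content of a fixed, stable, open fluid network exceeds a high level $b$. Time is discrete, the horizon is infinite, and the input is Gaussian with linear mean. We assume bounds on its marginal variances and nothing about its correlations. We construct an importance sampling algorithm that attains any fixed relative error in $b^{O(\log^\kappa b)}$ function evaluations. Here $\kappa$ is an integer, the *feedback depth*, determined by the routing graph. It vanishes exactly for feedforward networks and can take any value below the number of stations.

We then show that, under the randomized exponential time hypothesis, every network with feedback and rational parameters requires worst-case time $b^{\Omega(\log^\kappa b)}$. This holds even for independent sources with stationary increments, and even if an error factor $e^b$ is allowed. Under that hypothesis, the correlation-free polynomial guarantee that Blanchet and Li proved for one queue therefore extends to feedforward networks and to no others. The upper bound also covers the overflow of a single buffer, if its latest input has a nondegenerate component independent of all other input.

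## 1 Introduction

Gaussian traffic models are attractive because they can carry any correlation structure. For a single queue this freedom has a small computational price. Blanchet and Li (2010) showed that overflow probabilities can be estimated in time polynomial in the buffer level, under assumptions on the marginal distributions alone. Traffic, however, passes through networks. This paper determines the price of arbitrary correlation for the total content of every open fluid network.

**Problem setup.** There are $d$ stations, and a fraction $P_{ij}$ of the output of station $i$ goes to station $j$. The matrix $P$ is substochastic, with zero diagonal and spectral radius less than one. Put $R=I-P^{\mathsf T}$.

We index time by the *lag* $t=0,1,\dots$ before the present. The net input over the last $t$ slots, with all servers working at full capacity, is
$$W(t)=X(t)-\mu t,$$
where $X$ is a centered Gaussian process in $\mathbb R^d$ with $X(0)=0$. We assume stability: the vector $m=R^{-1}\mu$ of spare capacities is strictly positive.

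Start the network empty at lag $n$. The contents $Z(t)$ and unused capacities $U(t)$, for $t=n-1,\dots,0$, are the unique solution of the reflection problem of Harrison and Reiman (1981),
$$Z(t)=Z(t+1)+W(t+1)-W(t)+RU(t),\qquad Z(t),U(t)\ge0,\quad Z_j(t)U_j(t)=0. \tag{1}$$
The total content $S_n=\sum_jZ_j(0)$ increases with $n$ to a limit $S$. When $X$ has stationary increments, $S$ is the steady-state content. We want to estimate
$$\alpha(b)=\mathbb P(S>b).$$
For $d=1$ we have $S=\sup_tW(t)$, the maximum studied by Blanchet and Li. We assume only that, for some $A<\infty$ and $0\le H<1$,
$$\operatorname{Var}X_j(t)\le At^{2H}\ \text{ for all } j \text{ and } t\ge1,\qquad \max_j\operatorname{Var}X_j(1)\ge 1/A. \tag{2}$$

The routing graph has an edge $i\to j$ when $P_{ij}>0$. Call a sequence $v_1,\dots,v_k$ of distinct stations *nested* if, for each $r$, the graph with $v_1,\dots,v_{r-1}$ deleted contains

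- a directed cycle through $v_r$, and
- if $r<k$, a directed path from $v_{r+1}$ to $v_r$.

The *feedback depth* $\kappa$ is the greatest length of a nested sequence. It is $0$ exactly for feedforward networks. It is $1$ for a ring of any size and $k$ for $k$ rings in series. It takes its largest value, $d-1$, for a line of stations with traffic in both directions.

**Asymptotics.** Even logarithmic asymptotics are delicate for Gaussian networks. Mandjes and van Uitert (2005) treat tandem queues and Zubeldia and Mandjes (2021) treat acyclic networks. Both obtain bounds on the many sources decay rate that are tight under further conditions. Kriukov, Dębicki and Mandjes (2025) prove limit theorems for a class of feedforward networks and single out merging streams and loops as harder.

**Simulation.** Total content overflow is the classical benchmark for rare event simulation in networks (Parekh and Walrand (1989)). For Jackson networks, Dupuis and Wang (2009) and Blanchet (2013) give efficient algorithms, with or without feedback. These rely on the Markov property. Efficient Gaussian algorithms concern one queue (Dieker and Mandjes (2006), Blanchet and Li (2010)) or a field with a fixed number of parameters (Adler, Blanchet and Liu (2012), Li and Liu (2015)). We know of no earlier quasi-polynomial algorithm, or matching lower bound, for Gaussian networks with feedback.

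Our sampling step is the union estimator of Karp, Luby and Madras (1989), which also underlies target bridge sampling. The difficulty is to find a short list of targets, and to prove that no other method is substantially faster.

**Contributions.** All statements concern a fixed stable network and inputs satisfying (2).

i) Up to a small error, $S_n$ is a maximum of linear functionals of the input, each involving only polylogarithmically many lags (Theorem 1). This result is deterministic.

ii) We estimate $\alpha(b)$ to relative error $\varepsilon$ in $O(\varepsilon^{-2-\xi}b^{C\log^\kappa b})$ function evaluations, for any $\xi>0$. We also sample the input conditioned on overflow, up to $\varepsilon$ in total variation (Theorem 2). A variational formula gives $\log\alpha(b)$ within $O(\log^{\kappa+1}b)$ (Corollary 1).

iii) The same order of cost in $b$ suffices for a single buffer, either with small tolerances or under one further nondegeneracy assumption (Theorem 3).

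iv) If $\kappa\ge1$ and the parameters are rational, the randomized exponential time hypothesis rules out time $b^{c\log^\kappa b}$ for $\alpha(b)$, for some $c>0$ (Theorem 4).

**Outline, notation and organization.** A function evaluation is an arithmetic operation, a comparison, an evaluation of an elementary function or of the Gaussian CDF $\Phi$, a call for one covariance, or the generation of one uniform or Gaussian variable. We write $\Psi=1-\Phi$, $|\cdot|$ for the $\ell^1$ norm, $e_j$ for the unit vectors and $\mathbf 1$ for their sum. Vector inequalities are coordinatewise. The positive constants $c,C,b_0$ depend only on $P,\mu,A,H$ and may change between occurrences.

Section 2 contains the deterministic results and Section 3 the sampler. Section 4 treats single buffers. Section 5 proves the lower bound.

## 2 Basic Strategy: Sparse Schedules

**Schedules.** Call $\psi\in\mathbb R^d$ *admissible* if $P\psi\le\psi\le\mathbf 1$. Admissible vectors are nonnegative, because $(I-P)^{-1}\ge0$. They span $\mathbb R^d$, because they include small multiples of the vectors $(I-P)^{-1}e_j$.

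For a set $E$ of stations, let $T_E\psi$ be the vector that equals $\psi$ off $E$ and satisfies $(T_E\psi)_j=(PT_E\psi)_j$ on $E$. Its $j$th entry is the mean of $\psi$ at the first station outside $E$ visited by a particle routed from $j$, where leaving the network counts as zero. Thus $T_E$ is an idempotent substochastic matrix that reads only the coordinates off $E$. If $\psi$ is admissible, then $T_E\psi\le\psi$ by optional stopping, and it follows that $T_E\psi$ is admissible.

A *schedule* of length $n$ from $f$ is a sequence of admissible vectors $f=\psi(0)\ge\psi(1)\ge\cdots$ with $\psi(t)=0$ for $t>n$. We take $f=\mathbf 1$ unless stated otherwise. Put $\nu(t)=\psi(t)-\psi(t+1)$. When $f=\mathbf 1$, each $\nu_j$ is a probability measure on the lags. The value of the schedule is
$$V_\psi=\sum_{t\ge0}\langle\psi(t+1),W(t+1)-W(t)\rangle=\sum_{t\ge0}\langle\nu(t),W(t)\rangle .$$
Write $\sigma^2(\psi)=\operatorname{Var}V_\psi$ and $\mu(\psi)=-\mathbb EV_\psi$. By stability, there is $c_0>0$ such that
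$$\mu(\psi)=\sum_{t\ge1}\langle(I-P)\psi(t),m\rangle\ge c_0\sum_{t\ge1}|\psi(t)|=c_0\sum_{t\ge0}t\,|\nu(t)|. \tag{3}$$

**Lemma 1.** *Let $f$ be admissible and put $S_n^f=\langle f,Z(0)\rangle$. Then $S_n^f$ is the maximum of $V_\psi$ over schedules of length $n$ from $f$. It is attained by $\psi(t+1)=T_{E_t}\psi(t)$, $t<n$, where $E_t=\{j:Z_j(t)=0\}$.*

This is the linear programming dual of (1). Related structural results are in Chen and Mandelbaum (1991) and Kella and Whitt (1996). The lemma shows that $S_n^f$ increases to a limit $S^f$, and (3) gives
$$S^f\le S\le\sum_j\sup_{t\ge0}\,(X_j(t)-c_0t). \tag{4}$$
By (2) the right side is almost surely finite. Hence the whole vector $Z(0)$ converges as $n\to\infty$.

Suppose that $\psi(u+1)=T_{E_u}\psi(u)$ for $t\le u<t'$, and that these sets $E_u$ cover all stations. Then
$$\psi(t')\le P\psi(t), \tag{5}$$
since $j\in E_u$ implies $\psi_j(t')\le(P\psi(u+1))_j\le(P\psi(t))_j$. Products of such matrices and this contraction appear in work on convergence to stationarity; see Blanchet and Chen (2020).

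**Words.** The *relaxation* $T_j=T_{\{j\}}$ replaces $\psi_j$ by $(P\psi)_j$. A *word* of size $k$ is a list $\omega=((j_1,t_1),\dots,(j_k,t_k))$ with $0\le t_1\le\dots\le t_k<n$. It defines a schedule of length $n$: for $t\le n$, obtain $\psi(t)$ by applying to $f$, in order, those $T_{j_r}$ with $t_r<t$. We denote its value by $V_\omega$.

**An instructive case.** Suppose two stations feed each other. Repeating a relaxation has no effect, so the two must alternate, and the changes decay geometrically. About $\log(1/\delta)$ of them exceed $\delta$.

Now add a third station connected to both in each direction. We can run the first two until their changes fall below $\delta$, relax the third, and start again at a scale smaller by only a constant factor. This produces about $\log^2(1/\delta)$ changes. The number of routes of probability at least $\delta$ is now a power of $1/\delta$, so an expansion over routes would be far too costly. The feedback depth gives the correct count.

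**Lemma 2.** *Apply any sequence of relaxations to an admissible vector. For $0<\delta\le1/2$, at most $C\log^\kappa(1/\delta)$ of them change a coordinate by $\delta$ or more.*

**Main result of the section.**

**Theorem 1.** *There is $C$, depending only on $P$, with the following property. Let $0<\eta\le1/2$ and $k(\eta)=\lceil C\log^\kappa(1/\eta)\rceil$. For every $n$, every admissible $f$ and every path $W$ with $W(0)=0$,*
$$0\le S_n^f-\max_{\operatorname{size}(\omega)\le k(\eta)}V_\omega\le2dn\eta\max_{j,\,t\le n}|W_j(t)|.$$

*Proof of Lemma 1.* For any schedule from $f$, equation (1) and summation by parts give
$$\sum_{t<n}\langle\psi(t+1),W(t+1)-W(t)\rangle=\langle f,Z(0)\rangle-\langle\psi(n),Z(n)\rangle-\sum_{t<n}\big[\langle\nu(t),Z(t)\rangle+\langle(I-P)\psi(t+1),U(t)\rangle\big]. \tag{6}$$
Here $Z(n)=0$, and both terms in the bracket are nonnegative. For the stated schedule, $\nu(t)$ and $U(t)$ are supported on $E_t$, where $Z(t)$ and $(I-P)\psi(t+1)$ vanish. The bracket is then zero. □

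*Proof of Lemma 2.* Regard $q=(I-P)\psi\ge0$ as a distribution of mass. The relaxation $T_j$ lowers $\psi_j$ by $q_j$. Its effect on $q$ is to *fire* $j$: the mass $q_j$ is removed, and $P_{ij}q_j$ is added at each $i$. Mass thus travels upstream. Call $q_j$ the size of the firing. For a fixed sequence of stations, all sizes are linear in the initial mass.

Consider the same dynamics on a subset $G$ of stations, discarding mass that leaves $G$. The potential
$$\Pi_G(q)=|(I-P_G)^{-1}q|,$$
where $P_G$ is the principal submatrix, lies between $|q|$ and $C|q|$. Each firing lowers it by exactly the size of the firing. In particular, the total mass never exceeds $C$ times its initial value.

Let $\kappa(G)$ be the feedback depth of the induced graph; it is monotone in $G$. We show by induction on the number of stations in $G$ that bounded initial mass produces at most $C\log^{\kappa(G)}(1/\delta)$ firings of size at least $\delta$. The empty set is trivial. Changing $\delta$ by a constant factor only changes $C$. By linearity we may therefore assume that all mass starts at one station $x$. We may also assume that every station of $G$ has a path to $x$ in $G$, since no other station receives mass.

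If $x$ lies on no cycle of $G$, it fires at most once with positive size. The dynamics then continues in $G\setminus\{x\}$, and induction applies.

Otherwise, let $B$ be the strongly connected component of $x$ in $G$. No mass enters $B$ from $G\setminus B$. Every $v\in B$ lies on a cycle and can be reached from every station of $G$. So $v$ can be placed in front of any nested sequence of $G\setminus\{v\}$, which gives
$$\kappa(G\setminus\{v\})\le\kappa(G)-1\qquad(v\in B). \tag{7}$$

Divide the firings into phases. At the start of a phase choose a station $v\in B$ with the largest mass in $B$, and end the phase when $v$ next fires. The mass at $v$ cannot decrease before then. Hence each completed phase multiplies $\Pi_B$ by at most $1-c$. Within a phase, the other masses follow the dynamics of $G\setminus\{v\}$. By induction and (7), each phase contains at most $C\log^{\kappa(G)-1}(1/\delta)$ firings of size at least $\delta$.

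After $C\log(1/\delta)$ phases, the mass remaining in $B$ contributes less than $\delta/2$ to every later firing. The rest of the mass stays in $G\setminus B$. By induction and (7), it contributes $\delta/2$ or more at most $C\log^{\kappa(G)-1}(1/\delta)$ times. Adding these counts completes the induction. □

*Proof of Theorem 1.* The first inequality follows from Lemma 1.

Applying the relaxations $T_j$, $j\in E$, cyclically to an admissible $\psi$ gives a decreasing sequence. Its limit is fixed by each of them, so it equals $T_E\psi$. The optimal schedule of Lemma 1 is therefore within $\eta/2$, in every coordinate and at every lag, of the schedule of some word.

Delete from this word all relaxations that change a coordinate by less than $\delta$. By Lemma 2, at most $C\log^\kappa(1/\delta)$ remain, and the deleted changes add up to at most
$$\sum_{i\ge0}2^{-i}\delta\cdot C\log^\kappa(2^{i+1}/\delta)\le C\sqrt\delta .$$
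Each $T_j$ is nonexpansive in the maximum norm, so the deletions alter each $\psi_j(t)$ by at most this amount. With $\delta=c\eta^2$, the shortened word is within $\eta$ of the optimal schedule. The first expression for $V_\psi$ gives the bound. □

## 3 Large Buffers: Time Truncation and the Sampler

Put $\alpha_n(b)=\mathbb P(S_n>b)$ and $\gamma=(1-H)/2$. We need two estimates, which are proved at the end of the section.

**Lemma 3.** *For all large $n$, outside an event of probability at most $Ce^{-cn^{2\gamma}}$, we have $S^f-S_n^f\le Ce^{-cn^\gamma}$ for every admissible $f$.*

**Lemma 4.** *For $b\ge b_0$, $n\ge1$ and $0\le\beta\le b/2$,*
$$\Psi(Cb)\le\alpha_n(b)\le\alpha(b)\le e^{-cb^{2-2H}},\qquad \alpha_n(b-\beta)\le e^{Cb\beta}\alpha_n(b).$$

Given $b$ and $\varepsilon$, take a sufficiently large constant $C_1$ and set
$$n=\big\lceil\big(C_1(b+\log\varepsilon^{-1})\big)^{1/\gamma}\big\rceil,\qquad \eta=\frac1{2dn^2(1+|\mu|)b}. \tag{8}$$
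Our *targets* are the half-spaces
$$\{V_\omega>b-1/b\},\quad \operatorname{size}(\omega)\le k(\eta),$$
together with the auxiliary half-spaces $\{\pm X_j(t)>n\}$, $1\le t\le n$. By Theorem 1, they cover $\{S_n>b\}$. Let $K$ be their number, let $p_1,\dots,p_K$ be their probabilities, and put $p=\sum_ip_i$. Each $p_i$ is a univariate Gaussian tail.

**Algorithm 1**

1. Set $n$ and $\eta$ by (8), and list the targets.
2. Targeting: select target $i$ with probability $p_i/p$. Sample its linear functional conditioned to exceed its threshold.
3. Bridging: sample $X(1),\dots,X(n)$ from the original law given this value.
4. Compute $S_n$ from (1), and count the number $D$ of targets that contain the path.
5. Output $L=p\,I(S_n>b)/D$.

**Algorithm 2**

1. Run Algorithm 1 and accept its path with probability $L/p$.
2. Repeat until a path is accepted, and output that path.

**Theorem 2.** *Assume (2). For $b\ge b_0$ and $0<\varepsilon<1/2$, we have $K\le n^{C\log^\kappa n}$ and*
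$$(1-\varepsilon)\alpha(b)\le\mathbb EL=\alpha_n(b)\le\alpha(b),\qquad 0\le L\le CK\alpha_n(b).$$
*One replication takes $O(Kn^3)$ expected function evaluations. Algorithm 2 makes at most $CK$ proposals on average. Its output is within $\varepsilon$ in total variation of the law of $(X(1),\dots,X(n))$ given $S>b$.*

*Consequently, for every $\xi>0$, one can estimate $\alpha(b)$ to relative error $\varepsilon$, with probability at least $3/4$, in*
$$O\big(\varepsilon^{-2-\xi}\,b^{C\log^\kappa b}\big)$$
*expected function evaluations.*

The cost is polynomial for feedforward networks. By Lemma 4, it is $\alpha(b)^{-o(1)}$ for every network at fixed $\varepsilon$.

**Corollary 1.** *Let*
$$\mathcal I(b)=\inf_\psi\frac{(b+\mu(\psi))^2}{\sigma^2(\psi)},$$
*where $\psi$ ranges over schedules of all lengths. Uniformly over inputs satisfying (2),*
$$\log\alpha(b)=-\tfrac12\mathcal I(b)+O(\log^{\kappa+1}b).$$
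*The same holds for the minimum $\mathcal I'(b)$ over the words listed in Algorithm 1 with $\varepsilon=1/4$.*

*Proof of Lemma 3.* Put $\theta=n^{-\gamma}$, which is at most $c_0$ for large $n$. By (2), the event
$$|X_j(t)|\le\theta\max(t,n)\quad\text{for all }j,t$$
fails with probability at most $2d\sum_t\exp(-\max(t,n)^{2\gamma}/2A)\le Ce^{-cn^{2\gamma}}$. Work on this event, and start the network empty at any lag $n'>n$.

Applying (4) to the path $X(t+\cdot)-X(t)$ gives $|Z(t)|\le2d\theta n$ for $t\le n$. Summing (1) over a window $[t,t+w)$ with $t+w\le n$ then gives
$$\sum_{u=t}^{t+w-1}U(u)=wm+O(\theta n).$$
For $w=\lceil C\theta n\rceil$ every coordinate is positive. So every station is empty at some lag in each such window.

By (5), the optimal schedule of length $n'$ from $f$ has $\psi(n)\le P^{\lfloor n/w\rfloor}\mathbf 1\le Ce^{-c/\theta}\mathbf 1$. Apply identity (6) to its first $n$ steps. The bracket vanishes and the left side is at most $S_n^f$. Therefore
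$$S^f_{n'}\le S_n^f+\langle\psi(n),Z(n)\rangle\le S_n^f+Ce^{-cn^\gamma}.$$
Let $n'\to\infty$. □

*Proof of Lemma 4.* Fix a basis of admissible vectors. By (2), one of them, say $f$, has $\operatorname{Var}\langle f,X(1)\rangle\ge c$. The schedule of length one with $\psi(1)=f$ gives $\alpha_n(b)\ge\Psi(Cb)$. The upper bound on $\alpha(b)$ follows from (4) and a union bound over $j$ and $t$.

By Lemma 1, $S_n$ is a convex function of a Gaussian vector. Ehrhard's (1983) inequality implies that $g(x)=\Phi^{-1}(\mathbb P(S_n\le x))$ is concave. For $b\ge b_0$ we have $g(b/2)\ge0$ and $g(b)\le Cb$, so $g(b)-g(b-\beta)\le C\beta$. Since $-(\log\Psi)'(x)\le x+1$ for $x\ge0$, the last assertion follows. □

*Proof of Theorem 2.* There are at most $(dn+1)^{k(\eta)}$ words, and $\log(1/\eta)=O(\log n)$. This bounds $K$. With $\beta=Ce^{-cn^\gamma}$, Lemmas 3 and 4 give
$$\frac{\alpha(b)}{\alpha_n(b)}\le e^{Cb\beta}+Ce^{Cb^2-cn^{2\gamma}}\le1+\varepsilon$$
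when $C_1$ is large.

The sampled path has density $D/p$ with respect to the original law, and $D\ge1$ on $\{S_n>b\}$. Hence $\mathbb EL=\alpha_n(b)$.

Since $V_\omega\le S_n$, each word target has probability at most $\alpha_n(b-1/b)\le C\alpha_n(b)$. The auxiliary targets have total probability at most $2dn\exp(-n^{4\gamma}/2A)\le\alpha_n(b)/2$. Thus $L\le p\le CK\alpha_n(b)$.

An accepted path has the original law conditioned on $S_n>b$, and the acceptance probability is $\alpha_n(b)/p$. Its distance from the law conditioned on $S>b$ is at most $1-\alpha_n(b)/\alpha(b)\le\varepsilon$.

A replication requires one factorization of a $dn\times dn$ covariance matrix, one truncated Gaussian variable, and $O(n^2)$ operations per target. Finally, $\operatorname{Var}L\le CK\alpha_n(b)^2$. Run the algorithm with $\varepsilon/2$ in place of $\varepsilon$ and average $CK\varepsilon^{-2}$ replications. Chebyshev's inequality gives the required accuracy. The cost bound follows from $\log n\le C(\log b+\log\log(3/\varepsilon))$. □

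*Proof of Corollary 1.* Every schedule has $V_\psi\le S$, so $\alpha(b)\ge\Psi(\sqrt{\mathcal I(b)})$. The covering by targets and $\mu(\psi)\ge0$ give
$$\alpha(b)\le4K\exp\big(-\tfrac12(1-b^{-2})^2\mathcal I'(b)\big).$$
Together with Lemma 4, this shows that $\mathcal I(b)\le\mathcal I'(b)=O(b^2)$. Hence
$$-\tfrac12\mathcal I(b)-O(\log b)\le\log\alpha(b)\le-\tfrac12\mathcal I'(b)+O(\log^{\kappa+1}b),$$
which proves both assertions. □

## 4 Overflow of a Single Buffer

Fix a station $i$ and let $Q=\lim_nZ_i(0)$. In general $Q$ is not a convex function of the input. Under (2) alone it can have atoms or vanish identically. We therefore give one statement with tolerances and one with a pure relative error.

**Theorem 3.** *Assume (2), and let $b\ge b_0$ and $0<\varepsilon<1/2$.*

*(a) For every $\rho\ge b$, one can compute in $\varepsilon^{-C}\rho^{C\log^\kappa\rho}$ function evaluations a number $\hat\alpha$ such that, with probability at least $3/4$,*
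$$(1-\varepsilon)\mathbb P(Q>b+1/\rho)-e^{-\rho}\le\hat\alpha\le(1+\varepsilon)\mathbb P(Q>b)+e^{-\rho}.$$

*(b) Suppose also that $X_i(1)$ has conditional variance at least $1/A$ given all other one-slot increments of all coordinates of $X$. Then $\mathbb P(Q>b)$ can be estimated to relative error $\varepsilon$, with probability at least $3/4$, in $(b/\varepsilon)^{C\log^\kappa(b/\varepsilon)}$ function evaluations.*

The assumption in (b) holds, for a suitable $A$, if the input to station $i$ includes an independent fractional Gaussian noise. Such noise has positive interpolation variance, because the reciprocal of its spectral density is integrable.

We use the following consequence of log-concave integration and sampling (Applegate and Kannan (1991), Lovász and Vempala (2006)). Suppose a convex body in $\mathbb R^s$ has a membership oracle, lies within distance $r$ of the origin, and contains a given ball of radius $1/r$. In time polynomial in $s$, $r$ and $1/\tau$, one can estimate its standard Gaussian measure to relative error $\tau$ with failure probability $\tau$. One can also sample the Gaussian law conditioned on the body, within $\tau$ in total variation.

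*Proof.* (a) For a large constant $C_2$, the vectors
$$f=(I-P)^{-1}e_i/C_2,\qquad g=(I-P)^{-1}Pe_i/C_2$$
are admissible, and $Q=C_2(S^f-S^g)$. Put $\beta=1/(10\rho)$ and $n=\lceil(C\rho)^{1/\gamma}\rceil$. Write $(X(1),\dots,X(n))$ as a linear function of a standard Gaussian vector $\mathbf x\in\mathbb R^{dn}$. On the cube $\|\mathbf x\|_\infty\le\rho+1$, all $|W_j(t)|$ with $t\le n$ are at most $\rho^C$.

Apply Theorem 1 to $f$ and to $g$, with $\eta$ a sufficiently small power of $1/\rho$. Each list has $K\le\rho^{C\log^\kappa\rho}$ words. Using superscripts for the initial vector, define
$$\Lambda_\omega(\mathbf x)=C_2\big(V^f_\omega-\max_{\omega'}V^g_{\omega'}\big).$$
Each $\Lambda_\omega$ is concave and $\rho^C$-Lipschitz. By Lemma 3 and Theorem 1, outside an event of probability $e^{-\rho}/2$,
$$\|\mathbf x\|_\infty\le\rho\quad\text{and}\quad|Q-\max_\omega\Lambda_\omega(\mathbf x)|\le2\beta. \tag{9}$$

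Maximize each $\Lambda_\omega$ over $\|\mathbf x\|_\infty\le\rho$ to accuracy $\beta$ by the projected subgradient method. Keep $\omega$ if the value found is at least $b+4\beta$. For each kept word, the convex body
$$\mathcal C_\omega=\{\|\mathbf x\|_\infty\le\rho+1,\ \Lambda_\omega(\mathbf x)\ge b+3\beta\}$$
contains a known ball of radius $\rho^{-C}$. Let $\mathcal U$ be the union of these bodies. On the event (9),
$$Q>b+1/\rho\ \Longrightarrow\ \mathbf x\in\mathcal U\ \Longrightarrow\ Q>b.$$

It remains to estimate $\mathbb P(\mathcal U)$. If no word is kept, return zero. Otherwise compute estimates $\hat p_\omega$ of $\mathbb P(\mathcal C_\omega)$ with $\tau=c\varepsilon/K$. Select $\omega$ in proportion to $\hat p_\omega$ and sample from $\mathcal C_\omega$. Output $\sum_\omega\hat p_\omega$ divided by the number of bodies containing the sample. When all the $\hat p_\omega$ are accurate, this output is at most $2K\mathbb P(\mathcal U)$, and its mean is $(1\pm\varepsilon/2)\mathbb P(\mathcal U)$. Averaging $CK\varepsilon^{-2}$ outputs proves (a).

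(b) Write $W(1)=W'+\sigma\chi e_i$, where $\sigma^2\ge1/A$ and $\chi$ is standard Gaussian, independent of $W'$ and of all earlier input. Solve the last step of (1) for the other stations with $U_i(0)=0$, and call the unused capacities $U'$. They do not depend on $\chi$. Where $U'_j>0$ we have $(RU')_j\le|W'_j|$, so $|U'|\le C|W'|$. Uniqueness in (1) gives
$$Q=(\sigma\chi+\Theta)^+,\qquad\Theta=Z_i(1)+W'_i-\sum_jP_{ji}U'_j\ge-C|W'|,$$
with $\Theta$ independent of $\chi$. Hence
$$\mathbb P(Q>b)=\mathbb E\,\Psi\big((b-\Theta)/\sigma\big)\ge e^{-Cb^2}.$$

Take $\rho=(C_3b/\varepsilon)^2$ with $C_3$ large. For $x\le\sqrt{2\rho}$ we have $\Psi(x+1/(\sigma\rho))\ge(1-\varepsilon)\Psi(x)$, and for larger $x$ we have $\Psi(x)\le e^{-\rho}$. It follows that
$$\mathbb P(Q>b+1/\rho)\ge(1-\varepsilon)\mathbb P(Q>b)-e^{-\rho},\qquad e^{-\rho}\le\varepsilon\,\mathbb P(Q>b).$$
Part (a) now gives relative error at most $4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. □

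## 5 A Matching Complexity Lower Bound

The randomized exponential time hypothesis asserts that, for some $c>0$, no bounded-error randomized Turing machine decides 3-SAT with $k$ variables in time $O(2^{ck})$. By Impagliazzo, Paturi and Zane (2001), it implies the same assertion for 3-colorability of graphs with $k$ vertices.

**Theorem 4.** *Assume this hypothesis. Fix a stable network with rational $P$ and $\mu$ and with $\kappa\ge1$, and fix $A\ge5$ and $0\le H<1$. There is $c>0$ for which no randomized Turing machine does the following in time $O(b^{c\log^\kappa b})$: given $b$ and access to the rational covariances of an input satisfying (2), return $\log\alpha(b)$ within $\pm b$ with probability at least $2/3$.*

*This remains true if the coordinates of $X$ are required to be independent, with stationary increments and bounded variance.*

The quantity $\mathcal I'(b)$ of Corollary 1 needs only rational arithmetic. For covariances of bit length polynomial in $b$, it solves the same problem for large $b$ in deterministic time $b^{C\log^\kappa b}$. The upper and lower bounds thus match on Turing machines as well.

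We design an input for which the schedules of nearly maximal variance run through nested loops. Within these loops, order $\log^\kappa b$ lags can be chosen freely, and each encodes order $\log b$ bits.

**The reference schedule.** Fix a nested sequence $v_1,\dots,v_\kappa$, and let $J$ be the set of all other stations. Let $z$ be the predecessor of $v_\kappa$ on a cycle avoiding $v_1,\dots,v_{\kappa-1}$. Then $z\in J$. For a large integer $\ell$, put
$$a=2^\ell,\quad h=a^{14},\quad N=a^{16},\quad b=a^{28},\quad\lambda=\lfloor c_1\ell\rfloor,$$
$$h_{v_r}=h(2\lambda)^{\kappa-r},\qquad h_j=1\ \ (j\in J).$$
Station $j$ is *open* at lag $t$ if $t$ is an odd multiple of $h_j$. Let $O_t$ be the set of open stations. For odd $t$, $O_t=J$. For even $t$, $O_t$ is empty or is a single $v_r$, and it is empty unless $h$ divides $t$.

In this section $n=2C_4\ell h_{v_1}$, with $C_4$ a large integer. Write $n=s_0h$, so that $s_0=O(\ell^\kappa)\le a$. *Epoch* $s$ consists of the lags in $[sh,(s+1)h)$, for $0\le s<s_0$.

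Define a schedule of length $n$ by $\psi^*(t+1)=T_{O_t}\psi^*(t)$. Since $T_J$ is idempotent, $\psi^*$ is constant on $[sh+2,(s+1)h]$. In epoch $s$, the measure $\nu_z^*$ has a single atom, at $sh+1$. Call its mass $y_s$.

**Lemma 5.** *If $c_1$ is small and $C_4$ is large, then for all large $\ell$ we have $|\psi^*(n)|\le1/N$, and $y_s\ge1/a$ for at least $(\lambda-d)^\kappa$ epochs.*

**Encoding a graph.** Take a graph with at most $(\lambda-d)^\kappa\lfloor\ell/4\rfloor$ vertices. As is usual in such reductions, split the vertices into groups, here of size at most $\ell/4$. Assign the groups to distinct epochs with $y_s\ge1/a$. The *options* of such an epoch are the proper 3-colorings of its group. If there are none, the graph is not 3-colorable and we stop. Give every other epoch one dummy option.

Two options of different groups *conflict* if they give adjacent vertices the same color. The graph is 3-colorable exactly when one can select an option in each epoch without conflict.

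There are $M\le s_03^{\ell/4}\le a$ options. Give option $i$, belonging to epoch $s(i)$, the position
$$u_i=s(i)h+2(2Mi^2+i)+1,\qquad 1\le i\le M.$$
Positions are odd and lie within $7a^3<h/2$ of the start of their epochs. They form a Sidon set: for $i\ne i'$, the difference $u_i-u_{i'}$ determines $(i,i')$. Indeed, it determines $2M(i^2-i'^2)+(i-i')$, and hence both $i-i'$ and $i^2-i'^2$.

Define an even function $\Gamma$ on $\mathbb Z$ by
$$\Gamma(0)=2a^2,\qquad\Gamma(\pm u_i)=-2,\qquad\Gamma(u_i-u_{i'})=-1\ \text{ if } i,i' \text{ conflict},$$
and $\Gamma=0$ elsewhere. It is positive semidefinite, since $\sum_{t\ne0}|\Gamma(t)|\le4M+M^2\le\Gamma(0)$.

**The input.** Let $\Delta(t)=(1-|t|/N)^+$. Take independent centered stationary Gaussian sequences $Y_1,\dots,Y_d,\zeta$ with
$$\operatorname{Cov}(Y_j(0),Y_j(t))=(-1)^{t/h_j}I(h_j\mid t)\,\Delta(t),\qquad\operatorname{Cov}(\zeta(0),\zeta(t))=a^6\Gamma(t)/N.$$
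The first kernel is a covariance, being the product of $\Delta$ and the covariance of an antiperiodic white noise. Set
$$X_j(t)=Y_j(t)-Y_j(0)+I(j=z)\,(\zeta(t)-\zeta(0)).$$
These processes are independent and have stationary increments. They satisfy $\operatorname{Var}X_j(t)\le5$ and $\operatorname{Var}X_j(1)\ge2$.

**Lemma 6.** *There is a rational number $\sigma_*^2=4d+o(1)$, computable in time polynomial in $b$, such that for large $\ell$:*

*(i) if the graph is 3-colorable, some schedule of length $n$ has $\sigma^2(\psi)\ge\sigma_*^2-Ca^{-13}$;*

*(ii) otherwise, every schedule of any length has $\sigma^2(\psi)\le\sigma_*^2-a^{-12}$.*

*Proof of Theorem 4.* In case (i), $\mu(\psi)\le Cn\le Ca^{-13}b$, so
$$\mathcal I(b)\le(1+Ca^{-13})\,b^2/\sigma_*^2.$$
In case (ii), $\mathcal I(b)\ge b^2/(\sigma_*^2-a^{-12})$. These bounds differ by at least $cb^2a^{-12}=ca^{44}$, which is much larger than $b$. By Corollary 1, an estimate of $\log\alpha(b)$ within $\pm b$ decides colorability.

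For a graph with $k$ vertices we can choose $\ell$ with $\ell^{\kappa+1}=O(k)$. The construction and each covariance query take time $b^{O(1)}=2^{o(k)}$, because $\kappa\ge1$. An algorithm running in time $b^{c\log^\kappa b}$ would therefore decide 3-colorability in time $2^{Cck+o(k)}$. For small $c$ this contradicts the hypothesis. □

*Proof of Lemma 5.* Every station is open in each window of $2h_{v_1}$ lags. By (5), $\psi^*(n)\le P^{C_4\ell}\mathbf 1$, which gives the first claim.

The vector $q(t)=(I-P)\psi^*(t)$ satisfies $q(t+1)=q(t)-\nu^*(t)+P\nu^*(t)$. Here $\nu^*(t)$ is supported on $O_t$, and $q(t+1)$ vanishes there. Consequently, if $t'<n$ is the first lag at or after $t$ at which $i$ is open, then
$$\nu_i^*(t')\ge P_{ij}\nu_j^*(t). \tag{10}$$
Also, $\nu_j^*$ has mass at least $q_j(0)=1-\sum_iP_{ji}$ at the first open lag of $j$.

We apply (10) along walks that move upstream, against the edges, and wait at each station until it opens. The wait at $j$ is less than $2h_j$. Fix integers $0\le i_1,\dots,i_\kappa<\lambda-d$. Start at a station with $q_j(0)>0$ and follow a simple path to $v_1$; one exists because the network is open. For $r=1,\dots,\kappa$, go $i_r$ times around a fixed simple cycle through $v_r$. Then, if $r<\kappa$, follow a fixed simple path to $v_{r+1}$. Choose the cycle and the path to avoid $v_1,\dots,v_{r-1}$. Finish by stepping from $v_\kappa$ to $z$.

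The other stations on the $r$th cycle have $h_j\le h_{v_r}/(2\lambda)$ and are never open together with $v_r$. The total wait at them is positive and less than $2h_{v_r}$. So each turn takes exactly $2h_{v_r}$ lags. The time from the last departure from $v_r$ to the last departure from $v_\kappa$ is at most
$$\sum_{r'>r}2(d+i_{r'})h_{v_{r'}}\le\sum_{r'>r}h_{v_{r'-1}}<2h_{v_r}.$$
Distinct tuples therefore leave $v_\kappa$ for the last time at distinct multiples of $h$. These are all less than $(2\lambda+2)h_{v_1}<n$, and each walk leaves $z$ one lag later.

A walk has $O(\lambda)$ steps. By (10), the epoch in which it ends has $y_s\ge e^{-C\lambda}$, which is at least $1/a$ when $c_1$ is small. □

*Proof of Lemma 6.* For a schedule $\psi$ and a subprobability measure $\pi$ on the lags, define
$$F(\psi)=d(4N-2n)+2\sum_j\sum_{t=1}^n(1-\psi_j(t))^2,$$
$$\mathcal E(\pi)=\sum_{t,t'}\Gamma(t-t')\,(\pi-\delta_0)(t)\,(\pi-\delta_0)(t').$$
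With $\sigma_j^2=\operatorname{Var}(\int Y_j\,d\nu_j-Y_j(0))$, independence gives
$$N\sigma^2(\psi)=N\sum_j\sigma_j^2+a^6\mathcal E(\nu_z). \tag{11}$$
The function $\mathcal E$ is convex and $8a^2$-Lipschitz in the $\ell^1$ norm. Put
$$\mathcal E^*=2a^2\Big(1+\sum_sy_s^2\Big)+4\sum_sy_s,\qquad \sigma_*^2=\big(F(\psi^*)+a^6\mathcal E^*\big)/N.$$
This number is computable in polynomial time and equals $4d+o(1)$.

*Step 1: the periodic part.* Let $x_j$ be the mass of $\nu_j$ at lags where $j$ is not open, and let $x=\sum_jx_j$. Write $\nu_j=\nu'+\nu''$, with $\nu'$ carried by the open lags. The covariance between $\int Y_jd\nu'-Y_j(0)$ and $\int Y_jd\nu''$ is nonpositive, term by term. Hence
$$\sigma_j^2\le1+2\int\Delta\,d\nu'+\iint\Delta(t-t')\,d\nu'd\nu'+x_j^2.$$
Replacing every lag $t$ by $t\wedge n$ can only increase both integrals. Then replacing $\nu'$ by $\nu_j$ increases the right side by at least $2x_j(1-n/N)\ge3x_j/2$. Moreover,
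$$\int(t\wedge n)\,d\nu_j=\sum_{t=1}^n\psi_j(t),\qquad\iint|t\wedge n-t'\wedge n|\,d\nu_jd\nu_j=2\sum_{t=1}^n\psi_j(t)(1-\psi_j(t)).$$
Summing over $j$ gives
$$N\sum_j\sigma_j^2\le F(\psi)-Nx/2. \tag{12}$$
If $\psi$ has length $n$, the same calculation is exact apart from the terms involving $\nu''$. In that case $N\sum_j\sigma_j^2=F(\psi)+O(Nx)$.

*Step 2: the encoded constraints.* Choose a lag $t_s$ in each epoch. Then
$$\mathcal E\Big(\sum_sy_s\delta_{t_s}\Big)=2a^2\Big(1+\sum_sy_s^2\Big)-2\sum_sy_s\Gamma(t_s)+\sum_{s\ne s'}y_sy_{s'}\Gamma(t_s-t_{s'}). \tag{13}$$
Suppose the $t_s$ are positions of options without conflict. Their differences are even and, by the Sidon property, are not differences of conflicting options. So (13) equals $\mathcal E^*$.

In general, every term of the last sum is nonpositive. If the graph is not 3-colorable, then either $t_s$ is not a position for some group's epoch, or two selected options conflict. In both cases (13) is at most $\mathcal E^*-2a^{-2}$.

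*Step 3: proof of (i).* Select options without conflict, at positions $t_s$. In epoch $s$ apply $T_{O_{sh}}$ at lag $sh$, apply $T_J$ at lag $t_s$, and do nothing else. The resulting schedule $\psi$ differs from $\psi^*$ only in that mass at $sh+1$ is delayed to $t_s$. Hence
$$\sum_t|\psi(t)-\psi^*(t)|\le7da^3,\qquad F(\psi)\ge F(\psi^*)-Ca^3.$$
All its mass is at open lags, apart from at most $1/N$ at lag $n$. By (11) and Steps 1 and 2, $N\sigma^2(\psi)\ge N\sigma_*^2-Ca^3$.

*Step 4: proof of (ii).* Let $\psi$ be any schedule, and let $x(t)$ be its mass at lag $t$ outside $O_t$. Since $\psi(t+1)$ is admissible and $T_{O_t}$ reads only coordinates off $O_t$,
$$\psi(t+1)\ge T_{O_t}\psi(t+1)\ge T_{O_t}\psi(t)-x(t)\mathbf 1.$$
By induction, $\psi(t)\ge\psi^*(t)-x\mathbf 1$ for $t\le n$. It follows that
$$(1-\psi_j(t))^2-(1-\psi^*_j(t))^2\le2x-\big((\psi_j(t)-\psi_j^*(t))^+\big)^2.$$

Put $w_s=(\psi_z(sh)-\psi_z^*(sh))^+$ for $1\le s\le s_0$. On the $h-1$ lags in $[(s-1)h+2,sh]$, the function $\psi_z^*$ is constant and $\psi_z$ is nonincreasing. There $(\psi_z-\psi_z^*)^+\ge w_s$. Therefore
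$$F(\psi)\le F(\psi^*)+4dnx-h\sum_sw_s^2. \tag{14}$$

Remove the mass of $\nu_z$ at lags $n$ and beyond, and add or remove mass in each epoch $s$ until it equals $y_s$. The resulting measure $\pi$ satisfies
$$|\pi-\nu_z|\le3\sum_s(w_s+x)+1/N.$$
It is a mixture of the measures in (13). By convexity, $\mathcal E(\pi)\le\mathcal E^*-2a^{-2}$.

Combining this with (11), (12), (14) and the Lipschitz bound gives
$$N\sigma^2(\psi)\le N\sigma_*^2-2a^4+\big(4dn+24a^8s_0-N/2\big)x+\sum_s\big(24a^8w_s-hw_s^2\big)+1.$$
The coefficient of $x$ is negative for large $\ell$, since $n\le a^{15}$. Each summand is at most $144a^2$, and there are at most $a$ of them. Thus $N\sigma^2(\psi)\le N\sigma_*^2-a^4$ for large $\ell$. □

Theorem 4 is a worst-case statement, and its hard inputs depend on $b$. It leaves open whether a particular input, such as fractional Gaussian noise, admits a polynomial algorithm in every network. Under the hypothesis, such an algorithm would have to use more than the bounds (2), stationarity and independence of the sources. We have not proved a lower bound for the single buffer problem.
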